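\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{On the Distance from the Rumor Source to Its Maximum Likelihood Estimate in a Small-World Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how close the maximum likelihood estimate of a rumor source is to the true source in a small-world network. The network is the lattice $\Z^d$ with independent shortcuts, whose probability decays with their length as a power $\alpha>d$. For every $d$ and every $\alpha<2d$, we prove that the distance between the source and the estimate almost surely stays bounded during the whole spread, and that the correct detection probability has a positive limit. For $d=1,2$ the threshold is sharp: if $\alpha\ge 2d$, the distance tends to infinity in probability.
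\end{abstract}

\section{Introduction}
A rumor starts at one node of a network and passes from neighbor to neighbor. Much later, an observer sees which nodes have heard it and tries to name the origin. Shah and Zaman \cite{SZ11} formulated this \emph{rumor source identification problem}. In their simulations on small-world and other networks, the estimate was often wrong but was usually only a few edges away from the source.

Matsuta and Uyematsu \cite{MU} set out to explain this observation analytically. They did so for regular trees, by computing the limiting distribution of the distance between the source and the maximum likelihood (ML) estimate. Detection probabilities on random trees \cite{SZ16} and confidence sets on regular trees \cite{KL} are also known. These arguments use the fact that the branches of a tree never meet. Results for sparse random graphs use an approximation by a tree while the infected set is small compared with the network \cite{SZ16,BHKKR}. Goenka, Keevash and Przyby\l owski \cite{GKP} treat lattices, but for the trace of a random walk rather than for a rumor.

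In this paper, we treat a standard model of a small-world network, namely the version of Kleinberg's model \cite{Kl} with independent edges, also called long-range percolation. It has cycles at every scale, and the infected set grows more slowly than exponentially. We show that the ML estimate nevertheless stays within a bounded distance of the source forever. This holds in the whole range $d<\alpha<2d$, in which distances in the network are polylogarithmic \cite{Bi}. On the line and in the plane, we also show that it fails for every larger $\alpha$.

\section{Rumor Source Identification Problem}
In this section, we define the model and recall the known result for trees.

The node set is $\Z^d$, with the maximum norm $|\cdot|$. Fix $\alpha>d$ and a symmetric function $p:\Z^d\setminus\{0\}\to(0,1]$ that equals $1$ at the $2d$ lattice neighbors of $0$ and satisfies
\[
c_1|x|^{-\alpha}\le p(x)\le c_2|x|^{-\alpha}
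\]
for some $c_1,c_2>0$. Each pair $e=\{x,y\}$ is an edge of the network $\cG$ independently with probability $p_e=p(x-y)$. Thus $\cG$ is connected, and its mean degree $\delta=\sum_xp(x)$ is finite.

The rumor follows the susceptible-infected model. Every pair $e$ carries an independent exponential spreading time $\tau_e$ of mean one. Let $T(x,y)$ be the least total time of a path of $\cG$ from $x$ to $y$. If the source is $v_1$, then $x$ is infected at time $T(v_1,x)$. Let $\cV_n$ be the set of the first $n$ infected nodes.

The observer knows $\cG$ and $\cV_n$, and is given no times. The normalized likelihood is
\[
\pi_n(v)=\frac{\Pr\{\cV_n\mid\cG,v\}}{\sum_{w\in\cV_n}\Pr\{\cV_n\mid\cG,w\}},
\]
where $\Pr\{\cV_n\mid\cG,v\}$ is the probability of the observed set when the source is $v$. The ML estimate $\hat V_n$ is a uniformly chosen maximizer of $\pi_n$. We write $\dist$ for the graph distance and put $\mathbf C_n=\Pr\{\hat V_n=v_1\}$. Unless we condition on $\cG$, probabilities include its randomness, so we may take $v_1=0$.

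For a regular tree in place of $\cG$, the following is known.

\begin{thm}[{\cite[Corollary 1]{MU}}]
In a regular tree of degree at least $3$, $\Pr\{\dist(\hat V_n,v_1)\le K\}$ converges as $n\to\infty$ for every $K$. For degree $3$, the limit is $1/4$ when $K=0$ and about $0.968$ when $K=3$.
\end{thm}

In that case $\hat V_n$ is a centroid of the infected tree. We have no such description in $\cG$.

\section{Main Results}
The next theorem is our main result.

\begin{thm}\label{thm:pos}
Let $d\ge1$ and $d<\alpha<2d$. Almost surely, $\pi_n$ converges in total variation to a random probability distribution $\pi_\infty$ on $\Z^d$, and
\[
\sup_{n\ge1}\dist(\hat V_n,v_1)<\infty .
\]
Moreover, $\lim_{n\to\infty}\mathbf C_n=\E\max_v\pi_\infty(v)>0$.
\end{thm}

In dimensions one and two, the range of $\alpha$ cannot be enlarged.

\begin{thm}\label{thm:neg}
Let $d\in\{1,2\}$ and $\alpha\ge2d$. For any two nodes, the total variation distance between the laws of $(\cG,\cV_n)$ with these nodes as sources tends to $0$. Moreover, $\Pr\{\dist(\hat V_n,v_1)\le K\}\to0$ for every $K$.
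\end{thm}

\begin{cor}
For $d\in\{1,2\}$ and $\alpha>d$,
\[
\lim_{K\to\infty}\inf_{n}\Pr\{\dist(\hat V_n,v_1)\le K\}=
\begin{cases}1,&\alpha<2d,\\ 0,&\alpha\ge2d.\end{cases}
\]
\end{cor}
\begin{IEEEproof}
The infimum is at least $\Pr\{\sup_n\dist(\hat V_n,v_1)\le K\}$, so the first case follows from Theorem \ref{thm:pos}. The second follows from Theorem \ref{thm:neg}.
\end{IEEEproof}

By a theorem of Berger \cite{Be}, this is also the threshold between transience and recurrence of $\cG$ for $d=1,2$. We do not settle the case $d\ge3$, $\alpha\ge2d$, and we make no claim about the cost of computing $\hat V_n$.

We now describe the idea behind Theorem \ref{thm:pos}. Put
\[
\gamma=\frac{\alpha}{2d}\in\left(\tfrac12,1\right),\qquad \theta=2\gamma-1,\qquad \beta=\log_2\frac1\gamma\in(0,1).
\]
Suppose that the rumor fills a box of $N$ nodes in time $t$. Doubling the time raises the volume to the power $1/\gamma$, so about $N^{1/\gamma^2}$ nodes are infected at time $4t$. The longest shortcuts leaving the box are scattered over a region of about $N^{1/\theta}$ nodes. This region is much larger, because
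\begin{equation}\label{eq:gap}
\gamma^2-\theta=(1-\gamma)^2>0 .
\end{equation}
Hence a typical such shortcut, used before time $2t$, starts an outbreak that can grow almost undisturbed for a further time $2t$. That outbreak records when the shortcut was used. Before it is absorbed, it passes the record on through still longer shortcuts. Averaging over many such chains, as in broadcasting on trees \cite{EKPS}, recovers early infection times from arbitrarily late ones.

The margin in \eqref{eq:gap} vanishes as $\alpha\to2d$. We therefore need upper and lower bounds on the growth with matching constants in the exponent. For the graph distance, the order of growth is known from \cite{Bi,Tr,BL}; see \cite{CD} for a related infection model. Our upper bound follows the method of Trapman \cite{Tr} and Biskup and Lin \cite{BL}, and our lower bound is a block construction in the style of \cite{NS,Be}. We match the constants by starting the construction at a scale where the upper bound is nearly attained.

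Theorem \ref{thm:neg} uses a gradual perturbation of the spreading times. This is an idea of Mermin--Wagner type, familiar from lower bounds on planar passage-time fluctuations (see \cite{Ch}).

\section{Proofs of Theorems}
Paths are self-avoiding, and boxes consist of lattice points. We write $T(x)=T(0,x)$ and $B(t)=\{x:T(x)\le t\}$, and let $T_Q$ be the passage time using only paths inside $Q$. The expected number of $k$-edge paths from $0$ with time at most $t$ is at most $(\delta t)^k/k!$. Hence $\E|B(t)|\le e^{\delta t}$, and optimal paths exist. Let $\cX(t,R)$ be the set of endpoints of paths from $0$ that have time at most $t$ and are not contained in $[-R,R]^d$. We write $\|\cdot\|_q$ for the $L^q$ norm. The positive constants $C,C_q,c$ may change from line to line.

We use the Burkholder--Rosenthal inequality \cite{Bu}: for martingale differences $D_i$ and $q\ge2$,
\begin{equation}\label{eq:BR}
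\E\Big|\sum_iD_i\Big|^q\le C_q\,\E\Big(\sum_i\E[D_i^2\mid\mathcal F_{i-1}]\Big)^{q/2}+C_q\sum_i\E|D_i|^q .
\end{equation}

Except in Section \ref{sec:neg}, we assume $d<\alpha<2d$. The next lemma contains the growth estimates that we need. It is proved in Appendices \ref{app:up}--\ref{app:match}.

\begin{lem}\label{lem:key}
For every $\varepsilon\in(0,1/20)$ there are positive integers $t_0$ and $r_0,r_1,\dots$ such that the following hold, where
\[
t_j=2^jt_0,\qquad\Lambda_j=[0,r_j)^d,\qquad N_j=r_j^d,\qquad M_j=N_j^{1+4\varepsilon}.
\]
\begin{itemize}
\item[(a)] $\gamma^j\ln N_j$ converges to a positive finite limit.
\item[(b)] For every $q\ge1$, $\ \sup_j\max_{x\in\Lambda_j}\E\big(T_{\Lambda_j}(0,x)-(1-\varepsilon)t_j\big)_+^q<\infty$.
\item[(c)] For all large $j$ we have $\E|B(t_j)|\le M_j$ and, for all $R\ge1$ and $x\in\Z^d$,
\begin{align*}
\Pr\{x\in\cX(t_j,R)\}&\le(M_j/R^d)^{1+\theta}+e^{-t_j},\\
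\E|\cX(t_j,R)|&\le R^d(M_j/R^d)^{1+\theta}+e^{-t_j}.
\end{align*}
\end{itemize}
\end{lem}

By (a), $N_{j+1}=N_j^{1/\gamma+o(1)}$, and $\ln N_j$ is of order $t_j^\beta$. Thus $t_j=N_j^{o(1)}$, while $e^{-ct_j}$ decays faster than every power of $1/N_j$.

\subsection{Reading Infection Times Through Shortcuts}
By \eqref{eq:gap}, we can choose $b<1/\theta$ close to $1/\theta$, and then $\varepsilon$ small, so that $\lambda=1-b\theta>0$ satisfies
\begin{equation}\label{eq:par}
2\lambda+(1+4\varepsilon)\gamma^{-2}<b,\qquad (1+4\varepsilon)(1+\theta)-\theta/\gamma<1 .
\end{equation}
The second inequality implies $1+4\varepsilon<1/\gamma$. Apply Lemma \ref{lem:key} with this $\varepsilon$, and put
\[
L_j=\lceil N_j^{b/d}\rceil,\qquad\Gamma_j=[L_j,2L_j)^d .
\]
Fix $j_0$ such that $r_j\le r_{j+1}$, $4r_{j+2}<L_j$ and $3L_j\le L_{j+1}$ for all $j\ge j_0$.

For $j\ge j_0$ and $w\in\Z^d$, let $S=S_j(w)$ be the set of pairs $e=(z,y)$ with $z\in w+\Lambda_j$ and $y\in w+\Gamma_j$. Their lengths lie between $L_j/2$ and $2L_j$, so
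\begin{equation}\label{eq:pe}
cN_j^\lambda\le|S|\,p_e\le CN_j^\lambda\qquad(e\in S).
\end{equation}
Let $X_e$ be the indicator that $e$ is an edge. For numbers $(\phi_e)_{e\in S}$ and a function $f$ on $\Z^d$, define
\[
\av{\phi}=\frac1{|S|}\sum_{e\in S}\frac{X_e\phi_e}{p_e},\qquad
P_jf(w)=\frac{\av{f(y)}}{\av{1}},
\]
with $P_jf(w)=f(w)$ if $\av1=0$. Then $P_j$ is a Markov kernel determined by $\cG$. It averages over the far ends of certain shortcuts leaving $w+\Lambda_j$.

For $x\in w+\Lambda_j$, let $\tilde T_j(w,x)$ be the passage time inside $w+[-r_{j+1},r_{j+1}]^d$. By Lemma \ref{lem:key}(b), $\|\tilde T_j(w,x)\|_q\le C_qt_j$. Define
\[
g_j(w)=\frac1{N_j}\sum_{x\in w+\Lambda_j}\tilde T_j(w,x),\qquad m_j=1+\E g_j(0),
\]
and
\[
h_j^-(w)=\frac1{N_j}\sum_{x\in w+\Lambda_j}\big(T(x)\wedge t_{j+1}\big),\qquad
h_j(w)=\frac1{N_j}\sum_{x\in w+\Lambda_j}T(x),\qquad
h_j^+(w)=T(w)+g_j(w).
\]
Clearly $h_j^-\le h_j\le h_j^+$.

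\begin{lem}\label{lem:step}
Almost surely, as $j\to\infty$ and uniformly in $|w|\le L_j$,
\begin{align}
P_jh^+_{j+1}(w)-m_{j+1}&\le h_j^+(w)+O(1/t_j),\label{eq:up}\\
P_jh^-_{j+1}(w)-m_{j+1}&\ge h_j^-(w)-O(1/t_j).\label{eq:low}
\end{align}
\end{lem}

\begin{IEEEproof}
We write $\approx$ for equality up to an error that is almost surely $O(1/t_j)$, uniformly in $|w|\le L_j$. Suppose that random variables $Z_{j,w}$ satisfy $\|Z_{j,w}\|_q\le C_qa_j$ for all $q$. Then Markov's inequality and the Borel--Cantelli lemma give $\max_{|w|\le L_j}|Z_{j,w}|\le a_jN_j^{o(1)}$ almost surely. In particular, $Z_{j,w}\approx0$ if $a_j\le N_j^{-c}$ for large $j$.

\emph{Step 1: Sampling.} Let $\cG^\circ$ be the network, with its spreading times, after the pairs in $S$ are deleted. Let $T^\circ$ be its passage time. Suppose that $\phi_e$ is a function of $\cG^\circ$ and $\tau_e$, and that $\|\phi_e\|_q\le C_qt_j$ for all $q$. Given $\cG^\circ$, the terms of $\av\phi$ are independent. Apply \eqref{eq:BR} to these terms after centering. By \eqref{eq:pe}, the two terms on its right-hand side are at most $C_qt_j^qN_j^{-\lambda q/2}$ and $C_qt_j^qN_j^{-\lambda(q-1)}$. Hence
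\begin{equation}\label{eq:sample}
\Big\|\av\phi-\frac1{|S|}\sum_{e\in S}\E[\phi_e\mid\cG^\circ]\Big\|_q\le C_qt_jN_j^{-\lambda/2}.
\end{equation}
In particular, almost surely $\av1=1+O(N_j^{-\lambda/4})$ and $|\av\phi|\le N_j^{o(1)}$, uniformly in $w$. Therefore $\av\phi/\av1\approx\av\phi$. For the same reason, $P_jh^-_{j+1}(w)\approx\av{h^-_{j+1}(y)}$.

The variables $g_{j+1}(y)$ are independent when $y$ ranges over a residue class modulo $2r_{j+2}+1$. Each class has $N_j^{b-\gamma^{-2}+o(1)}$ members in $w+\Gamma_j$. Applying \eqref{eq:BR} in each class, and then Minkowski's inequality, gives
\begin{equation}\label{eq:space}
\frac1{|\Gamma_j|}\sum_{y\in w+\Gamma_j}\big(1+g_{j+1}(y)\big)\approx m_{j+1}.
\end{equation}

\emph{Step 2: Proof of \eqref{eq:up}.} For $e=(z,y)$, put $\phi_e=\tilde T_j(w,z)+\tau_e+g_{j+1}(y)$. The first and last terms involve only pairs shorter than $L_j/2$, so they are functions of $\cG^\circ$. If $e$ is an edge, then $h^+_{j+1}(y)\le T(w)+\phi_e$. By \eqref{eq:sample} and \eqref{eq:space},
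\[
P_jh^+_{j+1}(w)\le T(w)+\av\phi/\av1\approx T(w)+g_j(w)+m_{j+1}.
\]

\emph{Step 3: A lower bound for one shortcut.} Let $K_j=t_jM_{j+2}$. By Lemma \ref{lem:key}(c) and the Borel--Cantelli lemma, almost surely
\begin{equation}\label{eq:ball}
|B(t_{j+2})|\le K_j\quad\text{for all large }j.
\end{equation}
By \eqref{eq:par}, for all large $j$,
\begin{equation}\label{eq:room}
N_j^{2\lambda}K_j/L_j^d\le N_j^{-c}.
\end{equation}
For a node $a$, let $\hat B(a)$ consist of those $x$ for which at most $K_j$ nodes $x'$ satisfy $T^\circ(a,x')\le T^\circ(a,x)$. This set is determined by $\cG^\circ$ and has at most $K_j$ elements.

Let $e=(z,y)\in S$ be an edge. Call $x\in y+\Lambda_{j+1}$ \emph{spoiled} for $e$ if $x\in\hat B(0)\cup\hat B(z)$, or if $x\in\hat B(a)$ for an endpoint $a$ of another edge in $S$. Let $f_e$ be the fraction of $y+\Lambda_{j+1}$ that is spoiled for $e$.

Assume \eqref{eq:ball}, and let $x$ be an unspoiled node of this box with $T(x)\le t_{j+2}$. On the optimal path from $0$ to $x$, let $a$ be the node just after the last edge in $S$, with $a=0$ if there is no such edge. Then $T(x)=T(a)+T^\circ(a,x)$. Every $x'$ with $T^\circ(a,x')\le T^\circ(a,x)$ lies in $B(t_{j+2})$, so $x\in\hat B(a)$. Since $x$ is not spoiled, the last edge must be $e$, crossed from $z$ to $y$. Thus $T(x)=T(z)+\tau_e+T^\circ(y,x)$.

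Since $t_{j+2}=2t_{j+1}$, every unspoiled $x$, whether or not $T(x)\le t_{j+2}$, therefore satisfies
\[
T(x)\wedge t_{j+2}\ge\big(T(z)\wedge t_{j+1}\big)+\big((\tau_e+T^\circ(y,x))\wedge t_{j+1}\big).
\]
Let $\phi'_e$ be the average of the last term over $x\in y+\Lambda_{j+1}$. Averaging over $x$ and $e$ gives
\begin{equation}\label{eq:three}
\av{h^-_{j+1}(y)}\ge\av{T(z)\wedge t_{j+1}}+\av{\phi'}-t_{j+2}\av f .
\end{equation}
We estimate the three terms in turn.

\emph{Step 4: The first term.} Explore the network in the order of infection. When a node is infected, reveal the unrevealed pairs of $S$ that contain it, one at a time, and then all its other unrevealed pairs, with their spreading times. The revealed data determine the next infected node and its infection time. Just before $e=(z,y)$ is revealed, the number
\[
\phi''_e=T(z)\wedge T(y)\wedge t_{j+1}
\]
is known, and $X_e$ is still Bernoulli with parameter $p_e$. Hence the variables $(X_e/p_e-1)\phi''_e/|S|$, in the order revealed, are martingale differences. By \eqref{eq:BR} and \eqref{eq:pe}, their sum has $L^q$ norm at most $C_qt_jN_j^{-\lambda/2}$. Using \eqref{eq:ball} and \eqref{eq:room}, we obtain
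\[
\av{T(z)\wedge t_{j+1}}\ge\av{\phi''}\approx\frac1{|S|}\sum_{e\in S}\phi''_e
\ge h_j^-(w)-\frac{t_{j+1}K_j}{L_j^d}\approx h_j^-(w).
\]

\emph{Step 5: The second term.} Since $T^\circ\ge T$, we have $\E[\phi'_e\mid\cG^\circ]\ge1+g_{j+1}(y)-\Delta_j(y)$, where
\[
\Delta_j(y)=\frac1{N_{j+1}}\sum_{x\in y+\Lambda_{j+1}}\int_0^\infty
\Big(s+\tilde T_{j+1}(y,x)-\big((s+T(y,x))\wedge t_{j+1}\big)\Big)e^{-s}\,ds .
\]
This variable is nonnegative and does not depend on $w$. If $T(0,x)\le t_{j+1}$ and $T(0,x)<\tilde T_{j+1}(0,x)$, then $x\in\cX(t_{j+1},r_{j+2})$. Thus, with an independent exponential variable $\tau$,
\[
\E\Delta_j(y)\le\max_{x\in\Lambda_{j+1}}\Big(\E\big(\tau+\tilde T_{j+1}(0,x)-t_{j+1}\big)_+
+t_{j+1}\Pr\{x\in\cX(t_{j+1},r_{j+2})\}\Big)\le\frac C{t_j^2}.
\]
Here we used Lemma \ref{lem:key}(b) with $q=3$, and Lemma \ref{lem:key}(c) with $1+4\varepsilon<1/\gamma$. By Markov's inequality and the Borel--Cantelli lemma, the average of $\Delta_j$ over $[-3L_j,3L_j]^d$ is eventually at most $1/t_j$. Its average over $w+\Gamma_j$ is then at most $7^d/t_j$ for all $|w|\le L_j$. Now \eqref{eq:sample} and \eqref{eq:space} give $\av{\phi'}\ge m_{j+1}-O(1/t_j)$.

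\emph{Step 6: The third term.} Color each pair of $S$ red or blue by an independent fair coin. Let $A$ be the union of $\hat B(0)$ and of the sets $\hat B(a)$ over all endpoints $a$ of blue edges. Put
\[
Z=\sum_{e=(z,y)\text{ red}}X_e\,\frac{|(A\cup\hat B(z))\cap(y+\Lambda_{j+1})|}{N_{j+1}} .
\]
A node spoiled for $e$ is counted in the term of $e$ with probability at least $1/4$ over the colors. Hence the average of $Z$ over the colors is at least $\frac14\sum_eX_ef_e$.

Condition on $\cG^\circ$, the colors and the set of blue edges, and suppose that there are at most $CN_j^\lambda$ blue edges. By \eqref{eq:pe}, this holds whenever $\av1\le2$. Then $Z$ is a sum of independent variables in $[0,1]$. Summing first over $y$, we see that its mean is at most
\[
N_j\,(|A|+K_j)\max_{e\in S}p_e\le CN_j^{2\lambda}K_j/L_j^d\le1
\]
for large $j$. The conditional mean of $\exp(Z)$ is therefore at most $\exp(2)$. Jensen's inequality for the colors yields
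\[
\E\Big[\mathbf 1\{\av1\le2\}\exp\Big(\tfrac14\sum_eX_ef_e\Big)\Big]\le\exp(2).
\]
So the probability that $\av1\le2$ and $\sum_eX_ef_e>t_j$ is at most $\exp(2-t_j/4)$. This is summable over $j$ and $|w|\le L_j$. Consequently $\av f\le Ct_jN_j^{-\lambda}$ eventually, and $t_{j+2}\av f\approx0$.

Substituting Steps 4--6 into \eqref{eq:three} proves \eqref{eq:low}.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:pos}}
We first construct a node $Y$ that is determined by the arbitrarily late part of the spread. For $k\ge j_0$, define, with values in $[-\infty,\infty]$,
\begin{align*}
H_k(v)&=\limsup_{l\to\infty}\Big(P_kP_{k+1}\cdots P_{l-1}h_l(v)-\sum_{j=k+1}^lm_j\Big),\\
\Psi(v)&=\sup_{k\ge j_0}\big(H_k(v)-(1-\varepsilon/2)t_k\big).
\end{align*}
If $|w|\le L_j$, then $P_j(w,\cdot)$ is supported in $\{|y|\le L_{j+1}\}$. We can thus iterate Lemma \ref{lem:step}. Since $\sum_j1/t_j<\infty$, almost surely, for all large $k$,
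\begin{equation}\label{eq:sand}
h_k^-(v)-1\le H_k(v)\le h_k^+(v)+1\qquad(|v|\le L_k).
\end{equation}

We claim that almost surely
\begin{equation}\label{eq:proper}
\Psi(0)<\infty\qquad\text{and}\qquad\lim_{|v|\to\infty}\Psi(v)=\infty .
\end{equation}
We have $h_k^+(0)=g_k(0)$, and Lemma \ref{lem:key}(b) gives $\Pr\{g_k(0)>(1-\varepsilon/2)t_k\}\le C/t_k$. Hence $H_k(0)\le(1-\varepsilon/2)t_k+1$ for all large $k$. For each of the remaining $k$, take a large $l$. Then $H_k(0)\le P_k\cdots P_{l-1}H_l(0)<\infty$ by \eqref{eq:sand}. This proves $\Psi(0)<\infty$.

Next, Lemma \ref{lem:key}(c) and the second inequality in \eqref{eq:par} give $\E|\cX(t_k,r_{k+1})|\le N_k^{1-c}$ for large $k$. So, almost surely for all large $k$, at most $N_k/t_k$ nodes of $B(t_k)$ lie outside $[-r_{k+1},r_{k+1}]^d$. If $L_{k-1}<|v|\le L_k$, then $v+\Lambda_k$ is disjoint from that box. Therefore $h_k^-(v)\ge t_k-1$, and \eqref{eq:sand} gives $\Psi(v)\ge\varepsilon t_k/2-2$. This proves \eqref{eq:proper}.

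By \eqref{eq:proper}, the set of minimizers of $\Psi$ is finite and nonempty. Let $Y$ be its lexicographically first element. Let $s_n$ be the time of the $n$th infection, and put
\[
O_n=\big(\cG,\ ((T(x)-s_n)_+)_{x\in\Z^d}\big).
\]
This records the network, the set $\cV_n$ and the later evolution. Replacing $T$ by $(T-s_n)_+$ changes $h_l$ by $-s_n$, up to an error of at most $ns_n/N_l$. It therefore changes $\Psi$ by exactly $-s_n$ and leaves $Y$ unchanged. Thus, for every $n$, $Y$ is a function of $O_n$, and this function commutes with translations.

We now pass to the likelihood. Let $\Pr_v$ and $\E_v$ refer to the source $v$, with $T(v,\cdot)$ in place of $T$. Let $\mu$ be the sum over $v$ of the laws of $O_n$ under $\Pr_v$. By the memoryless property, the law of $O_n$ given $(\cG,\cV_n)$ does not depend on the source. Hence the law of $O_n$ under $\Pr_v$ has density $\pi_n(v)$ with respect to $\mu$.

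Let $\Phi$ be a bounded translation-invariant function of $O_n$, and let $a\in\Z^d$. The function $\pi_n(Y+a)$ is also translation invariant, so
\begin{align*}
\E_0[\Phi\,\mathbf 1\{Y=-a\}]
&=\int\Phi\,\mathbf 1\{Y=-a\}\,\pi_n(Y+a)\,d\mu\\
&=\sum_v\E_v[\Phi\,\pi_n(Y+a)\mathbf 1\{Y=-a\}]\\
&=\sum_v\E_0[\Phi\,\pi_n(Y+a)\mathbf 1\{Y=-a-v\}]
=\E_0[\Phi\,\pi_n(Y+a)].
\end{align*}
Let $\mathcal I_n$ be the $\sigma$-field generated by all such $\Phi$. We have shown that
\begin{equation}\label{eq:post}
\pi_n(Y+a)=\Pr\{Y=-a\mid\mathcal I_n\}.
\end{equation}

The $\sigma$-fields $\mathcal I_n$ decrease, because $O_{n+1}$ is a function of $O_n$ that commutes with translations. By the reverse martingale convergence theorem, \eqref{eq:post} converges almost surely to $\Pr\{Y=-a\mid\bigcap_n\mathcal I_n\}$. These limits sum to one over $a$. By Scheff\'e's lemma, $\pi_n$ converges in total variation to a probability distribution $\pi_\infty$.

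It follows that, for all large $n$, every maximizer of $\pi_n$ belongs to the finite set of maximizers of $\pi_\infty$. Thus $\sup_n\dist(\hat V_n,0)<\infty$. Finally, multiply \eqref{eq:post} by the $\mathcal I_n$-measurable variable $\Pr\{\hat V_n=Y+a\mid O_n\}$, sum over $a$, and take expectations. This gives $\mathbf C_n=\E\max_v\pi_n(v)$, which tends to $\E\max_v\pi_\infty(v)>0$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:neg}}\label{sec:neg}
Give the two orientations of each edge independent exponential times $\tau_{xy}$ and $\tau_{yx}$. This does not change the law of the infection times from a given source. Indeed, in either model they can be generated by drawing, at each infection, fresh times for the edges to the uninfected neighbors.

Let $\eta=1/(4\delta)$. Choose a smooth $\chi:(0,\infty)\to[0,1]$ with compact support and $\int\chi(s)^2e^{-s}ds\ge1-\eta$. Let $\rho$ be the density proportional to $\chi(s)^2e^{-s}$. Then $J=\int(\rho')^2/\rho<\infty$ and $(1-\eta)\rho(s)\le e^{-s}$. We may therefore label each oriented edge \emph{smooth} independently with probability $1-\eta$, and draw its time from $\rho$ if it is smooth and from the remaining density otherwise. Call an edge \emph{frozen} unless both its orientations are smooth.

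Fix lattice neighbors $u,v$ and a finite set $U$ containing them. Let $\kappa_U$ be the minimum of the energy $\sum_{\{x,y\}\text{ edge}}(\psi(x)-\psi(y))^2$ over all $\psi$ that equal $1$ at $u$ and $v$, vanish outside $U$, and are constant across frozen edges. Put $\kappa_U=\infty$ if there is no such $\psi$.

\begin{lem}\label{lem:tv}
The total variation distance between the laws of $(\cG,(T(u,x))_{x\notin U})$ and $(\cG,(T(v,x))_{x\notin U})$ is at most $\E\min\{1,(\tau_{uv}+\tau_{vu})\sqrt{J\kappa_U/2}\}$.
\end{lem}
\begin{IEEEproof}
Condition on $\cG$, the labels, $\tau_{uv}$ and $\tau_{vu}$. Assume $\kappa_U<\infty$, and let $\psi$ attain it. It suffices to compare the means of a smooth $[0,1]$-valued function $\Phi$, with bounded derivatives, of finitely many infection times outside $U$. By exhausting $\cG$ with finite connected subgraphs, we may assume that $\cG$ is finite.

For $0\le s\le\tau_{uv}$, put $T_s(x)=\min\{T(u,x),s+T(v,x)\}$. For $s=\tau_{uv}$ this is $T(u,x)$. For $0<s<\tau_{uv}$, no optimal path uses the edge between $u$ and $v$, and almost surely the optimal paths are unique and the values $T_s(x)$ are distinct. Let $I_x$ indicate that the optimal path to $x$ starts at $v$. For $z\notin U$, a telescoping sum along the optimal path to $z$ gives
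\[
\frac{\partial T_s(z)}{\partial s}=I_z=\sum_{(x,y)}I_x\,(\psi(x)-\psi(y))\frac{\partial T_s(z)}{\partial\tau_{xy}} .
\]
Only smooth oriented edges contribute, and $I_x$ does not depend on the times of the edges leaving $x$. Integration by parts in each $\tau_{xy}$ yields
\[
\frac d{ds}\E\Phi(T_s)=\E\Big[\Phi(T_s)\sum_xI_x\xi_x\Big],\qquad
\xi_x=-\sum_{y:\{x,y\}\text{ edge}}(\psi(x)-\psi(y))\frac{\rho'(\tau_{xy})}{\rho(\tau_{xy})},
\]
where terms with $\psi(x)=\psi(y)$ are omitted.

The variables $I_x\xi_x$ have mean zero. They are also orthogonal. To see this, note that a path using an edge that leaves $x'$ has time greater than $T_s(x')$. Hence $\mathbf 1\{T_s(x)<T_s(x')\}I_xI_{x'}\xi_x$ does not depend on the times of those edges, and its product with $\xi_{x'}$ has mean zero. It follows that $\E(\sum_xI_x\xi_x)^2\le2J\kappa_U$.

Replacing $\Phi$ by $\Phi-1/2$ and using the Cauchy--Schwarz inequality, we get $|\frac d{ds}\E\Phi(T_s)|\le\sqrt{J\kappa_U/2}$. Integrate over $s$, and repeat with $u$ and $v$ exchanged. Since $T_0$ is the same in both cases, the lemma follows.
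\end{IEEEproof}

We next show that $\kappa_U\to0$ in probability as $U$ increases to $\Z^d$. For small $\omega$, the sum $\sum_xp(x)(1-\cos(\omega\cdot x))$ is $O(|\omega|)$ if $d=1$, and $O(|\omega|^2\ln(1/|\omega|))$ if $d=2$. Its reciprocal is not integrable at $0$, so the random walk with step law $p/\delta$ is recurrent by the Chung--Fuchs criterion (cf.\ \cite{Be}). By the Dirichlet principle \cite[Chap.~2]{LP}, there are finitely supported $f_m:\Z^d\to[0,1]$ with $f_m(0)=1$ and
\[
\mathcal E_m=\sum_{\{x,y\}}p(x-y)(f_m(x)-f_m(y))^2\to0 .
\]
In particular, $f_m\to1$ pointwise.

Let $\tilde f_m(x)$ be the minimum of $f_m$ over the component of $x$ in the graph of frozen edges. These components are finite because $2\eta\delta<1$, so $\tilde f_m\to1$ pointwise. Suppose that $\tilde f_m$ differs at the two ends of an edge $e$. Then the two minima are attained at the ends of a path through $e$ whose other edges are frozen. If this path has $k$ edges, the squared increment of $\tilde f_m$ on $e$ is at most $k$ times the sum of the squared increments of $f_m$ on its edges $e'$. Sum over all such paths and over the positions of $e$ and $e'$ in them. The expected energy of $\tilde f_m$ is then at most
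\[
2\sum_{k\ge1}k^3(2\eta\delta)^{k-1}\,\mathcal E_m\to0 .
\]
With probability tending to one, $a=\tilde f_m(u)\wedge\tilde f_m(v)\ge1/2$. In that case $\psi=\min\{1,\tilde f_m/a\}$ is admissible for every $U$ containing the support of $f_m$, and its energy is at most four times that of $\tilde f_m$. Hence $\kappa_U\to0$ in probability.

For fixed $U$ and either source, $U\subset\cV_n$ with probability tending to one. On this event, $\cV_n$ consists of $U$ and the $n-|U|$ earliest nodes outside $U$. Lemma \ref{lem:tv} thus proves the first assertion of Theorem \ref{thm:neg} for lattice neighbors. The triangle inequality extends it to all pairs of nodes.

Finally, for any $a,v\in\Z^d$, translation invariance and the first assertion give
\[
\textstyle\Pr_0\{\hat V_n=a\}=\Pr_v\{\hat V_n=v+a\}\le\Pr_0\{\hat V_n=v+a\}+o(1).
\]
Averaging over $v$ in an arbitrarily large finite set shows that $\Pr_0\{\hat V_n=a\}\to0$. The set $\{x:\dist(x,0)\le K\}$ is almost surely finite, so the second assertion follows. \hfill$\blacksquare$

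\appendices
\section{}\label{app:up}
In this appendix, we bound the growth from above. For a positive integer $t$, let
\[
F(t)=\E|B(t)|,\qquad W(t)=\sum_{i=0}^{t-1}F(i+1)F(t-i).
\]
Consider a path from $0$ to $x$ with time at most $t$ that uses the edge $(y,z)$. For some $i\in\{0,\dots,t-1\}$, the three events
\[
T(0,y)\le i+1,\qquad\{y,z\}\text{ is an edge},\qquad T(z,x)\le t-i
\]
are then witnessed by disjoint sets of pairs. The van den Berg--Kesten inequality \cite{BK} (see \cite{AGH} for general product spaces) bounds the probability of such a disjoint occurrence by the product of the three probabilities.

A path from $0$ that leaves $[-R,R]^d$ has at least $t^2$ edges, or has an edge longer than $R/t^2$. For large $t$, the expected number of paths of the first kind with time at most $t$ is at most $\sum_{k\ge t^2}(\delta t)^k/k!\le e^{-t}$. For the second kind, we sum the product above over $i,y,z$. We use that $p(x)\le C\ell^{-\alpha}$ for $|x|\ge\ell$ and that $\sum_{|x|\ge\ell}p(x)\le C\ell^{d-\alpha}$. This gives
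\begin{equation}\label{eq:exit}
\begin{aligned}
\Pr\{x\in\cX(t,R)\}&\le Ct^{2\alpha}W(t)R^{-\alpha}+e^{-t},\\
\E|\cX(t,R)|&\le Ct^{2\alpha}W(t)R^{d-\alpha}+e^{-t}.
\end{aligned}
\end{equation}

We claim that
\begin{equation}\label{eq:cstar}
c_*=\limsup_{t\to\infty}t^{-\beta}\ln F(t)<\infty .
\end{equation}
We have $F(t)\le(2R+1)^d+\E|\cX(t,R)|$. The choice $R=t^2W(t)^{1/\alpha}$ gives $F(t)\le Ct^{2d}W(t)^{1/(2\gamma)}$. Thus $G(k)=\ln F(k+1)$ satisfies
\begin{equation}\label{eq:rec}
G(k)\le\frac1{2\gamma}\max_{0\le i\le k}\big(G(i)+G(k-i)\big)+C\ln(k+2).
\end{equation}
If the maximum is attained at $i=0$ or $i=k$, then $G(k)\le C\ln(k+2)$, since $2\gamma>1$.

Put $u(k)=k^\beta-k^{\beta/2}/2$. For $s=i/k$,
\[
u(k)-\frac{u(i)+u(k-i)}{2\gamma}
=k^\beta\Big(1-\frac{s^\beta+(1-s)^\beta}{2\gamma}\Big)
+\frac{k^{\beta/2}}2\Big(\frac{s^{\beta/2}+(1-s)^{\beta/2}}{2\gamma}-1\Big).
\]
Since $2^{-\beta}=\gamma$, the first bracket is nonnegative and vanishes only at $s=1/2$. The second is at least $-1$ and is positive at $s=1/2$. Hence the right-hand side is at least $ck^{\beta/2}$ for all large $k$, uniformly in $s$. This exceeds the logarithmic term in \eqref{eq:rec}. Induction now gives $G(k)\le A\,u(k)$ for all $k\ge1$, provided that $A\ge1$ is large enough to cover the initial values and the endpoint case. This proves \eqref{eq:cstar}.

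By \eqref{eq:cstar} and the concavity of $s^\beta$, we also have
\begin{equation}\label{eq:W}
W(t)\le\exp\big((2\gamma c_*+o(1))\,t^\beta\big).
\end{equation}

\section{}\label{app:block}
In this appendix, we show that a box with enough quickly connected pairs, on average, forces fast spreading at larger scales.

\begin{lem}\label{lem:block}
Let $\varepsilon\in(0,1/2)$ and $\varepsilon_0=\varepsilon(1-\sqrt\gamma)/8$. The following holds for every sufficiently large integer $r$ and every $t>0$. Put $Q=[0,r)^d$ and $N=r^d$, and suppose that
\begin{equation}\label{eq:seed}
\E\,\big|\{(x,y)\in Q^2:T_Q(x,y)\le t\}\big|\ge N^{2-\varepsilon_0}.
\end{equation}
Then there are boxes $\Lambda_j=[0,r_j)^d$ of volumes $N_j$ such that $\gamma^j\ln N_j\to(1-\varepsilon)\ln N$ and, for every $q\ge1$,
\[
\sup_j\max_{x,y\in\Lambda_j}\E\big(T_{\Lambda_j}(x,y)-2^j(t+1)\big)_+^q<\infty .
\]
\end{lem}
\begin{IEEEproof}
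Put $a_j=\big((1-\varepsilon)\gamma^{-j}+\varepsilon\gamma^{-j/2}\big)\ln N$. Let $r_j$ be the largest number of the form $2^mr$, with $m$ an integer, such that $d\ln r_j\le a_j$. Then $r_0=r$ and $a_j-d\le\ln N_j\le a_j$. Partition $\Z^d$ into nested \emph{$j$-boxes} of side $r_j$, one of which is $\Lambda_j$. Define
\[
\rho_0=\tfrac12N^{-\varepsilon_0},\qquad\rho_j=\tfrac12\ \ (j\ge1),\qquad
k_0=\tfrac14N^{1-\varepsilon_0},\qquad k_{j+1}=\frac{\rho_jN_{j+1}}{4N_j}\,k_j .
\]
Then $k_j\ge8^{-j}N^{-2\varepsilon_0}N_j/4$. Also,
\[
a_j-\gamma a_{j+1}=8\varepsilon_0\gamma^{-j/2}\ln N,\qquad a_{j+1}-a_j\ge8\varepsilon_0\gamma^{-j}\ln N .
\]
Hence, if $N$ is large, for all $j\ge0$,
\begin{equation}\label{eq:slack}
\min\big\{\rho_jN_{j+1}/N_j,\ k_j^2N_{j+1}^{-2\gamma}\big\}\ge\exp\big(4\varepsilon_0\gamma^{-j/2}\ln N\big).
\end{equation}

Call two nodes of a $j$-box $Q'$ \emph{$j$-partners} if $T_{Q'}$ between them is at most $2^j(t+1)-1$. We define \emph{good} $j$-boxes and their \emph{cores} inductively, using only the pairs inside each box, so that:
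\begin{itemize}
\item a $j$-box is good with probability at least $\rho_j$;
\item the core of a good $j$-box has at least $k_j$ nodes, each of which has at least $k_j$ $j$-partners.
\end{itemize}

A $0$-box is good if it has at least $N^{2-\varepsilon_0}/2$ ordered pairs of $0$-partners. The number of such pairs is at most $N^2$, so \eqref{eq:seed} shows that this has probability at least $\rho_0$. The core is the set of nodes with at least $k_0$ partners. If it has $k$ nodes, then $N^{2-\varepsilon_0}/2\le kN+Nk_0$, so $k\ge k_0$.

A $(j+1)$-box is good if both of the following hold:
\begin{itemize}
\item[(i)] at least $\rho_jN_{j+1}/(2N_j)$ of its $j$-boxes are good;
\item[(ii)] whenever $x$ and $y$ lie in the cores of two different good $j$-boxes in it, some edge with time at most $1$ joins a $j$-partner of $x$ to a $j$-partner of $y$.
\end{itemize}
Its core is the union of the cores of its good $j$-boxes. The nodes $x,y$ in (ii) are $(j+1)$-partners. Thus each core node has at least $(\rho_jN_{j+1}/(2N_j)-1)k_j\ge k_{j+1}$ partners in the core.

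Different $j$-boxes are independent of each other and of the pairs between them. Each of those pairs is an edge with time at most $1$ with probability at least $cN_{j+1}^{-2\gamma}$. By the Chernoff bound and \eqref{eq:slack}, if $N$ is large, a $(j+1)$-box fails to be good with probability at most
\begin{equation}\label{eq:bad}
\exp\Big(-\frac{\rho_jN_{j+1}}{8N_j}\Big)+N_{j+1}^2\exp\big(-ck_j^2N_{j+1}^{-2\gamma}\big)
\le\exp\big(-(\ln N_{j+1})^2\big)\le\frac12
\end{equation}
for every $j\ge0$. This completes the induction.

Let $i(x)$ be the least $i\ge0$ such that the $j$-box of $x$ is good for all $j\ge i$. Let $\zeta_x$ be the total time of the lattice edges in the $i(x)$-box of $x$. By \eqref{eq:bad} and the Cauchy--Schwarz inequality,
\[
\E\zeta_x^q\le C_q\sum_iN_i^q\Pr\{i(x)=i\}^{1/2}
\]
is bounded uniformly in $x$. It remains to show that $T_{\Lambda_j}(x,y)\le2^j(t+1)+\zeta_x+\zeta_y$ for $x,y\in\Lambda_j$.

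If $i(x)\ge j$ or $i(y)\ge j$, a lattice path in $\Lambda_j$ suffices. Otherwise, choose $x^*$ in the core of the $i(x)$-box of $x$, and choose $y^*$ likewise. They are reached from $x$ and $y$ in times at most $\zeta_x$ and $\zeta_y$. Every box containing $x^*$ is good and has $x^*$ in its core, and the same holds for $y^*$. If $x^*$ and $y^*$ share a $0$-box, then $y^*$ too is reached from $x$ in time at most $\zeta_x$. If not, (ii) applied to their smallest common box gives $T_{\Lambda_j}(x^*,y^*)\le2^j(t+1)$.
\end{IEEEproof}

\section{}\label{app:match}
In this appendix, we combine the two bounds to prove Lemma \ref{lem:key}. Let $\varepsilon_0$ be as in Lemma \ref{lem:block}.

We first show that $c_*>0$. For large $r$ and $t=2dr$, Markov's inequality along lattice paths shows that the left-hand side of \eqref{eq:seed} is at least $N^2/2$. Lemma \ref{lem:block} then gives $F(2^j(t+1)+C)\ge N_j/2$, where $\ln N_j$ is of order $\gamma^{-j}=2^{j\beta}$. Hence $c_*>0$.

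Write $E_t=\exp(c_*t^\beta)$, and let $t\to\infty$ along integers for which $F(t)=E_t^{1+o(1)}$. Put
\[
R=\big\lceil E_t^{(1+\varepsilon_0/2)/d}\big\rceil,\qquad r=4R,\qquad N=r^d .
\]
By \eqref{eq:exit} and \eqref{eq:W},
\[
\E|\cX(t,R)|\le E_t^{1+\theta-\theta(1+\varepsilon_0/2)+o(1)}=o(F(t)).
\]
Thus, for large $t$, the expected number of nodes reached from $0$ in time $t$ inside $[-R,R]^d$ is at least $F(t)/2$. There are $2^{-d}N$ nodes $x$ with $x+[-R,R]^d\subset[0,r)^d$. The left-hand side of \eqref{eq:seed} is therefore at least $2^{-d-1}NF(t)$. Since $N=E_t^{1+\varepsilon_0/2+o(1)}$, this exceeds $N^{2-\varepsilon_0}$ for large $t$.

Fix such a $t$, so large that Lemma \ref{lem:block} applies and that $t_0=\lceil(t+1)/(1-\varepsilon)\rceil$ is at most $(1-\varepsilon)^{-2}t$. Take the boxes given by Lemma \ref{lem:block}. Statements (a) and (b) of Lemma \ref{lem:key} follow, since $2^j(t+1)\le(1-\varepsilon)t_j$.

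Finally, $c_*t^\beta\le\ln N$, and so
\[
c_*t_j^\beta=c_*t_0^\beta\gamma^{-j}\le(1-\varepsilon)^{-2}\gamma^{-j}\ln N=\big((1-\varepsilon)^{-3}+o(1)\big)\ln N_j .
\]
For $\varepsilon<1/20$ we have $(1-\varepsilon)^{-3}<1+4\varepsilon$. By \eqref{eq:cstar} and \eqref{eq:W}, it follows that $F(t_j)\le M_j$ and $Ct_j^{2\alpha}W(t_j)\le M_j^{1+\theta}$ for all large $j$. Since $\alpha=d(1+\theta)$, statement (c) now follows from \eqref{eq:exit}. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{SZ11} D.~Shah and T.~Zaman, ``Rumors in a network: Who's the culprit?'' \emph{IEEE Trans. Inf. Theory}, vol.~57, pp.~5163--5181, 2011.
\bibitem{MU} T.~Matsuta and T.~Uyematsu, ``On the distance between the rumor source and its optimal estimate in a regular tree,'' arXiv preprint, Jan.~2019.
\bibitem{SZ16} D.~Shah and T.~Zaman, ``Finding rumor sources on random trees,'' \emph{Oper. Res.}, vol.~64, pp.~736--755, 2016.
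\bibitem{KL} J.~Khim and P.~Loh, ``Confidence sets for the source of a diffusion in regular trees,'' \emph{IEEE Trans. Netw. Sci. Eng.}, vol.~4, pp.~27--40, 2017.
\bibitem{BHKKR} P.~Berenbrink, M.~Hahn-Klimroth, D.~Kaaser, L.~Krieg, and M.~Rau, ``Inference of a rumor's source in the independent cascade model,'' in \emph{Proc. UAI}, 2023.
\bibitem{GKP} R.~Goenka, P.~Keevash, and T.~Przyby\l owski, ``Source localisation in simple random walks,'' arXiv:2601.10624, 2026.
\bibitem{Kl} J.~Kleinberg, ``The small-world phenomenon: An algorithmic perspective,'' in \emph{Proc. STOC}, 2000.
\bibitem{Bi} M.~Biskup, ``On the scaling of the chemical distance in long-range percolation models,'' \emph{Ann. Probab.}, vol.~32, 2004.
\bibitem{Be} N.~Berger, ``Transience, recurrence and critical behavior for long-range percolation,'' \emph{Comm. Math. Phys.}, vol.~226, 2002.
\bibitem{EKPS} W.~Evans, C.~Kenyon, Y.~Peres, and L.~J. Schulman, ``Broadcasting on trees and the Ising model,'' \emph{Ann. Appl. Probab.}, vol.~10, 2000.
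\bibitem{Tr} P.~Trapman, ``The growth of the infinite long-range percolation cluster,'' \emph{Ann. Probab.}, vol.~38, 2010.
\bibitem{BL} M.~Biskup and J.~Lin, ``Sharp asymptotic for the chemical distance in long-range percolation,'' \emph{Random Structures Algorithms}, vol.~55, 2019.
\bibitem{CD} Shirshendu Chatterjee and P.~S. Dey, ``Multiple phase transitions in long-range first-passage percolation on square lattices,'' \emph{Comm. Pure Appl. Math.}, vol.~69, 2016.
\bibitem{NS} C.~M. Newman and L.~S. Schulman, ``One dimensional $1/|j-i|^s$ percolation models: The existence of a transition for $s\le2$,'' \emph{Comm. Math. Phys.}, vol.~104, 1986.
\bibitem{Ch} Sourav Chatterjee, ``A general method for lower bounds on fluctuations of random variables,'' \emph{Ann. Probab.}, vol.~47, 2019.
\bibitem{Bu} D.~L. Burkholder, ``Distribution function inequalities for martingales,'' \emph{Ann. Probab.}, vol.~1, 1973.
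\bibitem{LP} R.~Lyons and Y.~Peres, \emph{Probability on Trees and Networks}. Cambridge Univ. Press, 2016.
\bibitem{BK} J.~van den Berg and H.~Kesten, ``Inequalities with applications to percolation and reliability,'' \emph{J. Appl. Probab.}, vol.~22, 1985.
\bibitem{AGH} R.~Arratia, S.~Garibaldi, and A.~W. Hales, ``The van den Berg--Kesten--Reimer operator and inequality for infinite spaces,'' \emph{Bernoulli}, vol.~24, 2018.
\end{thebibliography}
\end{document}
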